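# Attainable Spectra and PCG Iteration Counts for Two-Material Elliptic PDEs with Vertex-Based Coarse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-cluster iteration bound of Soliman, Cumaru and Heinlein for the preconditioned conjugate gradient (PCG) method is examined on the problems that motivated it: planar diffusion with two coefficient values, $1$ and $\alpha$, and a two-level Schwarz preconditioner. For the RGDSW and AMS coarse spaces, any finite collection of clusters in $[1/\alpha,1]$ with top edge $1$ is shown to occur, up to an absolute factor in the edges. If the clusters and gaps are wide enough and there are enough subdomains, the worst-case iteration count in exact arithmetic attains the $s$-cluster bound up to a factor $C^s$. For geometries independent of $\alpha$, an a priori enclosure with power-law edges and gaps has at most two nonempty clusters for large $\alpha$, and the gap can have any two exponents in $(0,1)$. In particular, for a fixed pattern that is periodic away from the boundary, and enough subdomains, the condition number can grow like $\alpha^\mu$ for any rational $\mu\in(0,1)$.

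## 1 Introduction

Let $\Omega=(0,1)^2$ and consider
$$-\nabla\cdot(\mathcal C\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$
where $\mathcal C=\alpha\ge2$ on a set of inclusions and $\mathcal C=1$ elsewhere. We use the discretization of the experiments in [1, 2]: bilinear elements of size $h$, square subdomains of size $H=16h$, and overlap $\delta=2h$. The stiffness matrix $A$ is preconditioned by the two-level overlapping additive Schwarz (2-OAS) method,
$$M^{-1}=\Phi A_0^{-1}\Phi^T+\sum_iR_i^TA_i^{-1}R_i,\qquad \tilde A=M^{-1}A,\tag{2}$$
where $R_i$ restricts to the $i$-th overlapping subdomain, $A_i=R_iAR_i^T$ and $A_0=\Phi^TA\Phi$. We denote the spectrum of $\tilde A$ by $\sigma$.

We treat two coarse spaces with one coefficient $c_v$ per subdomain vertex $v$, where $c_v=0$ on $\partial\Omega$. The function $\Phi c$ equals $c_v$ at $v$, equals $\psi c_v+(1-\psi)c_w$ inside the edge $vw$, and has minimal energy in each subdomain.

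- For the reduced-dimension generalized Dryja–Smith–Widlund (RGDSW) space [3, Option 1], $\psi=1/2$.
- For the algebraic multiscale solver (AMS) space [4, 2], $\psi$ solves the one-dimensional problem along the edge with end values $1$ and $0$. Its conductances are the entries $-A_{xy}$ between consecutive nodes, with all other couplings lumped into the diagonal.

On edges with $w\in\partial\Omega$, the convention $\psi=1$ is also allowed.

We start from the work of Soliman, Cumaru and Heinlein [1], who extended Axelsson's two-cluster bound [5] to a bound $m_s$ for $s$ clusters. They proposed a priori estimates of the cluster edges and a better partitioning strategy as next steps. For unrestricted problems, nearly matching lower bounds are due to Kelner et al. [6]. One may hope for more from Eq. 1 with only two materials. With a fixed number of material regions, only a few eigenvalues are small, and the iteration count grows at most logarithmically in $\alpha$ [7]. The estimates in [8, 9] allow many inclusions, but control only the condition number. With a Laplacian preconditioner, many clusters can be produced by using many coefficient values [10]. We know of no earlier result that prescribes the spectrum of Eq. 2 with two values.

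In this work, we show that two materials already produce every cluster structure, up to an absolute factor. For wide clusters and gaps and small enough $H$, PCG then needs as many iterations as $m_s$ predicts, up to a factor $C^s$ (Thm. 2). The greedy partitioning of [1], however, can lose a factor $\alpha^{1/2-o(1)}$ (Cor. 1). For geometries independent of $\alpha$, at most one power-law gap persists (Thm. 3). Its exponents are arbitrary, and rational exponents occur for periodic patterns (Thm. 4). All iteration counts refer to exact arithmetic and the worst initial error.

The construction uses the edge average $(c_v+c_w)/2$ to make the coarse space perform additions. Related ideas are the use of stiff materials to impose linear constraints in elasticity [11] and the reduction of integer linear systems to short equations [12].

## 2 Multi-cluster bounds from above and below

Throughout, $0<\epsilon\le1/4$. The constants $C$, and those implied by $\lesssim$ and $\asymp$, are absolute unless stated otherwise. Let $m$ be the smallest number of PCG iterations that reduces the $A$-norm of every initial error by the factor $\epsilon$. By [13], the min-max bound is attained at each step for some initial error, so
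$$m=\min\{\deg r:\ r(0)=1,\ |r|\le\epsilon\text{ on }\sigma\}.\tag{3}$$

Consider $E=\bigcup_{i=1}^s[a_i,b_i]\subset(0,\infty)$ with $\kappa_i=b_i/a_i\ge2$ and $\rho_i=a_{i+1}/b_i\ge2$. Put $g_i(\lambda)=\operatorname{arcosh}|(2\lambda-a_i-b_i)/(b_i-a_i)|$. The product of Chebyshev polynomials in [1, Sect. 2] gives $m\le m_s$ whenever $\sigma\subset E$, where
$$m_s=\sum_{i=1}^sp_i,\qquad p_i=\left\lceil\frac{\ln(2/\epsilon)+\sum_{j<i}p_j\,(g_j(b_i)-g_j(0))}{g_i(0)}\right\rceil.$$
Part (b) of the following lemma is essentially contained in [6, Sect. 4]. We include a short proof.

**Lemma 1.** *For $E$ as above:*

*(a) $m_s\le C^s\ln(1/\epsilon)\prod_{i\le s}\sqrt{\kappa_i}\,\prod_{i<s}\ln(\rho_i\kappa_{i+1})$.*

*(b) A polynomial with $r(0)=1$ and $|r|\le2\epsilon$ on $E$ has degree at least $C^{-s}\ln(1/\epsilon)\prod_{i\le s}\sqrt{\kappa_i}\,\prod_{i<s}\ln\rho_i$.*

*Proof.* (a) We have $g_i(0)\ge2/\sqrt{\kappa_i}$, and $g_j(b_i)\le\ln(8b_i/b_j)$ for $j<i$. Let $S_i=\ln(2/\epsilon)+\sum_{j<i}p_j\ln(8b_i/b_j)$, so that $S_i\ge2$. Then $p_i\le\sqrt{\kappa_i}S_i$ and $\sum_{j<i}p_j\le S_i$. Hence $S_{i+1}\le3\sqrt{\kappa_i}S_i\ln(8b_{i+1}/b_i)$ and $m_s\le2\sqrt{\kappa_s}S_s$, which gives the claim.

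(b) Let $g_E$ be the Green's function of the complement of $E$ with pole at infinity. The Bernstein–Walsh inequality [14, Thm. 5.5.7] gives $1\le2\epsilon\exp(g_E(0)\deg r)$. By [15, Sect. 14],
$$g_E(0)=\int_0^{a_1}|\varphi|,\qquad\varphi(x)=\frac{\prod_{j<s}(x-\gamma_j)}{\prod_{j\le s}|(x-a_j)(x-b_j)|^{1/2}},$$
where $\gamma_j\in(b_j,a_{j+1})$ and $\varphi$ has integral zero over each gap.

Let $x$ lie in the $i$-th gap, and let $t$ run through the points $a_j,b_j,\gamma_j$ other than $b_i,\gamma_i,a_{i+1}$. On either side of $x$, these form groups of at most three, with $\min(x,t)/\max(x,t)\le2^{-k}$ in the $k$-th group. Replacing every $|x-t|$ by $\max(x,t)$ therefore changes $|\varphi|$ by an absolute factor only. It follows that $\gamma_i$ is the mean of $x$ over the gap for a weight comparable to $W(x)=(x(x-b_i)(a_{i+1}-x))^{-1/2}$. Since $\int xW\le\pi\sqrt{a_{i+1}}$ and $\int W\ge a_{i+1}^{-1/2}\ln\rho_i$, we get $\gamma_i\lesssim a_{i+1}/\ln\rho_i$.

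The same replacement on $(0,a_1)$, for all $t\neq a_1$, yields
$$g_E(0)\lesssim\sqrt{\frac{a_1}{b_1}}\prod_{i<s}\frac{\gamma_i}{\sqrt{a_{i+1}b_{i+1}}}\le\frac{C^s}{\prod_{i\le s}\sqrt{\kappa_i}\,\prod_{i<s}\ln\rho_i}.\qquad\square$$

## 3 Coefficient distributions that encode linear systems

Consider an $N\times N$ array of cells $n$, each with three unknowns $x_1(n),x_2(n),x_3(n)$. A *local system* $Gx=0$ has at most four equations per cell. Each equation has integer coefficients of modulus at most $4$ and involves only its cell and the cells sharing a side with it. Let $Bx=(x_1(n))_n$ and
$$\Lambda=\alpha^{-1}I+B(I+\alpha G^TG)^{-1}B^T.\tag{4}$$
We construct a set of inclusions, depending only on $G$, for which $\Lambda$ describes the small eigenvalues of $\tilde A$.

**Tiles.** Color the subdomains like a chessboard. A *tile* is a black subdomain $S$ with one of the closed inclusions in Table 1. The corner values $c_1,\dots,c_4$ are numbered counterclockwise from the lower left. The form $q_S$ measures the constraint that the tile will impose on coarse functions.

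**Table 1.** The four tiles.

| Tile | Inclusion | $q_S(c)$ |
|---|---|---|
| block | all of $\bar S$ | $\sum_{i<j}\lvert c_i-c_j\rvert^2$ |
| probe | $\bar S$ and a tab of width $2h$ and length $4h$, pointing outward from the middle of the right edge | $\sum_{i<j}\lvert c_i-c_j\rvert^2$ |
| bar | the central vertical strip of $\bar S$ of width $2h$ | $\lvert c_1+c_2-c_3-c_4\rvert^2$ |
| cross | the central vertical and horizontal strips of $\bar S$ of width $2h$ | $\lvert c_1-c_3\rvert^2+\lvert c_2-c_4\rvert^2$ |

**Circuit.** Give each cell four *wires* $X_0(n),\dots,X_3(n)$, and represent $x_k(n)$ by $X_k(n)-X_0(n)$. By repeating terms, write each equation of cell $n$ as $\sum_{l=1}^R(U_l-U_l')=0$, where $U_l,U_l'$ are wires, each difference represents some $\pm x_k(n')$, and $R$ is bounded. Introduce new wires $Y_1,\dots,Y_{R-1}$, put $Y_0=Y_R=X_0(n)$, and replace the equation by the *adders*
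$$Y_{l-1}+U_l=Y_l+U_l',\qquad l=1,\dots,R.\tag{5}$$
Their residuals sum to the residual of the equation.

**Layout.** Draw each wire as a tree made of segments of slope $\pm1$. Draw each adder as a point at which four leaves end. The wires on the left of Eq. 5 arrive from the two lower directions, and the others from the two upper directions.

Each side of a cell carries eight terminals at fixed rational positions, one for each wire $X_k$ of the two adjacent cells. Every $X_k(n)$ is connected to its four terminals, and a neighboring cell continues it from there if needed. We mark one node of each of the trees $X_0(n)$ and $X_1(n)$ inside the cell, other than an adder.

Transversal crossings at interior points of segments are allowed. The connections in a cell can therefore be routed one after another, in general position and with rational coordinates. There are finitely many possible lists of equations for a cell, and we fix one drawing for each. After scaling by a common factor, cells have an absolute side length $L\in4\mathbb Z$, and all endpoints and crossings lie in $4\mathbb Z^2$.

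Set $H=1/(LN+5)$, take $H$ as the unit of the drawing, and center the array in $\Omega$. The integer points are then centers of subdomains, and we let those with even coordinate sum be black. The segments run along diagonals of black subdomains. Place

- a bar at each adder,
- a probe at each marked node,
- a block at every other endpoint of a segment,
- a cross at every other subdomain center on the drawing.

Two tiles share a corner only if a segment passes through that corner. Indeed, suppose their centers differ by $(1,-1)$, the other case being symmetric. One center $(i,j)$ has $i-j\notin4\mathbb Z$. It is thus an interior point of a segment of slope $-1$, which also contains the other center. Moreover, only blocks and probes contain corners, and these are never adjacent. The inclusions are therefore pairwise disjoint, and they have diameter at most $\sqrt2H$.

Choose a subdomain vertex $v_k(n)$ on each wire $X_k(n)$, taking a corner of the probe for $k=0,1$. Let $\mathcal P$ be the set of these probe corners. We write $|\cdot|$ for the Euclidean norm, $Q=\sum_Sq_S$, and $\operatorname{osc}_S(c)$ for the largest difference between corner values of $S$. The functions $w_i$ below lie in the ranges of the $R_i^T$.

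We repeatedly use the following fact: on a connected union of boundedly many elements, the $H^1$-seminorm of a finite element function is comparable to its oscillation.

**Lemma 2.** *For RGDSW and AMS,*
$$\|\Phi c\|_A^2\asymp\sum_S\operatorname{osc}_S(c)^2+\alpha Q(c).\tag{6}$$
*For every finite element function $w$,*
$$\alpha\sum_{v\in\mathcal P}|w(v)|^2\lesssim\min_{\sum w_i=w}\sum_i\|w_i\|_A^2\lesssim|w|^2+\|w\|_A^2+\alpha\sum_{v\in\mathcal P}|w(v)|^2.\tag{7}$$

*Proof.* We always have $0\le\psi\le1$. On an edge touched by a bar or a cross, the AMS conductances are $(\alpha+1)/6$ on the two middle mesh intervals and $1/3$ on the others. For both spaces, $\psi$ is therefore $1/2$ at the midpoint of such an edge and $1/2+O(1/\alpha)$ at its two neighbors.

Thus $\Phi c$ takes the corner values on a block or probe, and the exact edge averages on a bar or cross. Its oscillation on the inclusion of $S$ is $\gtrsim q_S(c)^{1/2}$. This proves the lower bound in Eq. 6.

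For the upper bound, we compare $\Phi c$ with another extension of its interface values. At the non-interface nodes of an inclusion, use the value at one edge midpoint in that inclusion. For a probe, take the midpoint at the tab. At the remaining interior nodes of a subdomain, use one of its corner values. This extension has oscillation at most $\operatorname{osc}_S(c)$ on each subdomain $S$, and oscillation $\lesssim q_S(c)^{1/2}+\operatorname{osc}_S(c)/\alpha$ on the inclusion of a tile $S$. Energy minimality gives the bound.

Each $w_i$ vanishes at some node of any given probe, namely at its center or at the tip of its tab. Hence $\alpha|w_i(v)|^2$, for the corner $v\in\mathcal P$, is at most a constant times the energy of $w_i$ on that probe. At most four of the $w_i$ are nonzero at $v$, which proves the lower bound in Eq. 7.

For the upper bound, assign each node to one closed subdomain containing it, with all nodes of a block, bar or cross assigned to its own tile. Let $w_i$ equal $w$ at the nodes assigned to subdomain $i$, and zero at all others. On a block, bar or cross, $w_i$ is either $w$ or $0$. Outside the inclusions, the total energy is $\lesssim|w|^2$. On a probe, it is at most a constant times the sum of $\alpha|w(v)|^2$ and the energy of $w$ there. $\square$

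**Theorem 1.** *For every local system $G$ and every $\alpha\ge2$, with RGDSW or AMS, the ordered eigenvalues of $\tilde A$ and of $\Lambda\oplus I$ agree up to an absolute factor. Here the identity block fills the remaining dimensions.*

*Proof.* The additive Schwarz identity and a coloring with four colors [16, Ch. 2] give
$$\|u\|_M^2=\min_{u=\Phi c+\sum w_i}\Big(\|\Phi c\|_A^2+\sum_i\|w_i\|_A^2\Big)\ge\tfrac15\|u\|_A^2.\tag{8}$$
The same identity applied to Eq. 4 reads
$$F(\tau):=\tau^T\Lambda^{-1}\tau=\min_x\big(|x|^2+\alpha|Gx|^2+\alpha|\tau-Bx|^2\big).$$
Define $(Ju)(n)=u(v_1(n))-u(v_0(n))$. We claim that
$$\|u\|_M^2\asymp\|u\|_A^2+F(Ju).\tag{9}$$

For the lower bound, take a decomposition $u=\Phi c+w$ with $w=\sum w_i$, and put $x_k(n)=c_{v_k(n)}-c_{v_0(n)}$. Then $|x|^2\lesssim\sum_S\operatorname{osc}_S(c)^2$. Consecutive vertices on a wire are opposite corners of a cross or corners of a block or probe, so their values differ by at most $q_S(c)^{1/2}$. Wires have bounded length, so summing the residuals of Eq. 5 gives $|Gx|^2\lesssim Q(c)$. Finally, $Ju-Bx=Jw$. Lemma 2 now gives $F(Ju)\lesssim\|\Phi c\|_A^2+\sum_i\|w_i\|_A^2$, and Eq. 8 completes the lower bound.

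For the upper bound, let $x$ attain the minimum in $F(Ju)$. Give $X_0(n)$ the value $u(v_0(n))$, and give $X_k(n)$ the value $u(v_0(n))+x_k(n)$ for $k\ge1$. Choose the values of the $Y_l$ so that the first $R-1$ adders of each equation hold exactly. Define $c$ as follows:

- a vertex on a wire receives the value of that wire;
- any other corner of a tile receives the value of the unique wire through that tile;
- every remaining vertex receives $c_v=u(v)$.

There is no conflict, since tiles share only corners that lie on wires. Only the last adder of each equation contributes to $Q$, so $Q(c)=|Gx|^2$.

Each difference $c_v-u(v)$ is bounded in terms of $x$ and the oscillation of $u$ within a bounded number of subdomains from $v$. Hence $\sum_v|c_v-u(v)|^2\lesssim\|u\|_A^2+|x|^2$, and the same bound follows for $\sum_S\operatorname{osc}_S(c)^2$. By Eq. 6, $\|\Phi c\|_A^2\lesssim\|u\|_A^2+F(Ju)$.

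The remainder $w=u-\Phi c$ satisfies $|w|^2\lesssim\sum_v|w(v)|^2+\|w\|_A^2\lesssim\|u\|_A^2+F(Ju)$. Moreover, $w(v_0(n))=0$ and $w(v_1(n))=(Ju-Bx)(n)$. Eqs. 7 and 8 complete the proof of Eq. 9.

Let $\chi\tau$ be the function equal to $\tau(n)$ at the nodes of the probe of $X_1(n)$, for each $n$, and zero at all other nodes. It is constant on each inclusion, so $\|\chi\tau\|_A\lesssim|\tau|$. Also, $J\chi=I$ and $|Ju|\lesssim\|u\|_A$. Write $u=u^0+\chi\tau$ with $Ju^0=0$. Since $\Lambda\le2I$, Eq. 9 gives
$$\|u\|_A^2\asymp\|u^0\|_A^2+|\tau|^2,\qquad\|u\|_M^2\asymp\|u^0\|_A^2+\tau^T\Lambda^{-1}\tau.$$
The theorem follows from the Courant–Fischer principle. $\square$

*Remark.* The GDSW space [17], which has separate vertex and edge coefficients, gives a bounded condition number on all these media. No vertex or open edge meets two inclusions. Given $u$, assign to all vertices and edges meeting an inclusion the value of $u$ at one node of that inclusion, taken from $\mathcal P$ for probes. On every other vertex or edge, use a value of $u$ there. The resulting coarse function $u_0$ has $\|u_0\|_A\lesssim\|u\|_A$, by comparison with an extension that is constant on each inclusion. Then $w=u-u_0$ vanishes on $\mathcal P$ and $|w|\lesssim\|u\|_A$, so Eqs. 7 and 8 give $\|u\|_M\asymp\|u\|_A$.

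## 4 Attainable spectra and iteration counts

We now choose $G$. A *layer* is specified by three functions $\xi,\eta,\zeta$ of $\theta$. Each is either identically zero or a finite, possibly empty, product of factors $\frac12$ and $\omega:=\frac12\cos\theta$. Write
$$\xi=\beta_1\cdots\beta_j,\qquad\eta=\beta_{j+1}\cdots\beta_{j+k},\qquad\zeta=\beta_1'\cdots\beta_l'.$$
The layer occupies consecutive rows $r=0,\dots,\max(j+k,l)$ of the array. Let $y_r,z_r\in\mathbb R^N$ collect the unknowns $x_2,x_3$ in row $r$, and let $\tau$ collect the unknowns $x_1$ in row $0$. Interpret $\omega$ as $\Sigma/4$, where $\Sigma=\operatorname{tridiag}(1,0,1)\in\mathbb R^{N\times N}$. The equations of the layer are
$$\begin{gathered}y_{r-1}=\beta_ry_r\quad(1\le r\le j),\qquad y_r=\beta_ry_{r-1}\quad(j<r\le j+k),\\ z_{r-1}=\beta_r'z_r\quad(1\le r\le l),\qquad\tau=y_0+z_0,\qquad0=y_{j+k}.\end{gathered}\tag{10}$$
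If $\eta\equiv0$, take $k=0$ and omit the last equation. If $\zeta\equiv0$, take $l=0$ and omit $z_0$. Multiplying each equation by $4$ and assigning it to the row of its right-hand side gives a local system. The *layer function* is
$$f(\theta)=\frac1\alpha+\frac{\xi^2}{1+\alpha\eta^2}+\zeta^2.\tag{11}$$
It takes values in $[1/\alpha,3]$ and depends only on $\cos^2\theta$.

**Lemma 3.** *Stack $K$ layers in disjoint rows, with no further equations, and let $f_1\le\dots\le f_K$ be their layer functions, sorted at each $\theta$. There are absolute constants $C_0,C\ge1$ such that, for RGDSW and AMS:*

*(a) $\sigma$ lies in the union of $[1/C_0,5]$ and the intervals $[\min f_i/C_0,\,C_0\max f_i]$, and it meets each of them.*

*(b) Let $N\ge N_0:=C\alpha^6\ln^4(1/\epsilon)$. Let $E$ be the union of those intervals $[C_0\min f_i,\,\max f_i/C_0]$ whose right endpoint is at least twice the left. Then every point of $E$ is within $1/(8\alpha)$ of $\sigma$, and a polynomial attaining Eq. 3 satisfies $|r|\le2\epsilon$ on $E$.*

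*Proof.* (a) The discrete sine transform diagonalizes $\Sigma$, with eigenvalues $2\cos\theta$ for $\theta=\pi/(N+1),\dots,N\pi/(N+1)$. For each $\theta$, the layers decouple and Eq. 10 has scalar coefficients. An unknown $x_1$ that occurs in no equation gives the eigenvalue $1+1/\alpha$ of $\Lambda$.

In one layer, let $x$ consist of the unknowns that occur in Eq. 10, and let $e$ be the vector of residuals of all equations except $0=y_{j+k}$. Then $(y_j,z_l,e)$ are coordinates for $x$, with $z_l$ omitted if $\zeta\equiv0$. All factors have modulus at most $\frac12$, so summing geometric series along the chains gives
$$|x|^2\asymp|y_j|^2+|z_l|^2+|e|^2,\qquad\tau=\xi y_j+\zeta z_l+O(|e|).$$
If the last equation is present, then also $y_{j+k}=\eta y_j+O(|e|)$. The constants do not depend on the lengths of the chains. Consequently,
$$|x|^2+\alpha|Gx|^2\asymp(1+\alpha\eta^2)|y_j|^2+|z_l|^2+\alpha|e|^2.$$
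The corresponding eigenvalue of $\Lambda$ is
$$\frac1\alpha+\max_{x\ne0}\frac{|\tau|^2}{|x|^2+\alpha|Gx|^2}\asymp f(\theta),$$
and Thm. 1 gives (a).

(b) All columns of cells except the first and last are identical. Repeat such a column periodically in the strip $\mathbb R\times(0,1)$. For $\theta\in[\pi/2,\pi]$, consider the complex finite element functions that vanish on the boundary of the strip and are multiplied by $e^{\mathrm i\theta}$ under a shift by one period. Measure all norms over one period.

Let $\tilde A(\theta)=P_0+\sum_iP_i$ be the Schwarz operator on this space, that is, the sum of the energy-orthogonal projections onto the coarse and local spaces. The estimates in Sect. 3 are local, and its choices can be made periodically. The proofs of Thm. 1 and of (a) therefore apply with $\Sigma$ replaced by $2\cos\theta$. As $f_i\le3$, the $i$-th smallest eigenvalue of $\tilde A(\theta)$ is within a factor $C_0$ of $f_i(\theta)$. It is continuous in $\theta$, so every $\lambda\in E$ is an eigenvalue of some $\tilde A(\theta)$.

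Let $u$ be a corresponding eigenfunction with energy $1$ per period, and write $P_0u=\Phi c$. Since $|e^{\mathrm i\theta}-1|\ge1$, nodal values are bounded by their differences over one period. Hence $|u|\lesssim1$ and $|c|\lesssim1$ per period.

Define $u'$ and $c'$ on $\Omega$ by setting $u$ and $c$ to zero to the left of column $3$ and to the right of column $N-2$. Let $Z$ be the part of $\Omega$ to the left of column $5$ or to the right of column $N-4$. From now on, the projections refer to $\Omega$. By locality,
$$e':=\Phi c'+\sum_iP_iu'-\lambda u'$$
vanishes outside $Z$, and $u'-\Phi c'$ is $A$-orthogonal to the coarse basis functions of all vertices outside $Z$. The energies of $u'$, $\Phi c'$ and $\sum_iP_iu'$ within one column of $Z$ are $O(\alpha)$. Thus $\|e'\|_A\lesssim\sqrt\alpha$.

Write $P_0u'-\Phi c'=\Phi d$, and let $d'$ be the restriction of $d$ to $Z$. Every vertex in $Z$ is joined to $\partial\Omega$ by a horizontal path of boundedly many mesh intervals, so $|d'|\lesssim\|\Phi d\|_A$. By Eq. 6, $\|\Phi d'\|_A\lesssim\sqrt\alpha\,|d'|$. Therefore
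$$\|\Phi d\|_A^2=(u'-\Phi c',\Phi d')_A\lesssim\alpha|d'|\lesssim\alpha\|\Phi d\|_A.$$
We obtain $\|(\tilde A-\lambda)u'\|_A=\|e'+\Phi d\|_A\lesssim\alpha$, while $\|u'\|_A^2\ge N-8$. Since $\tilde A$ is $A$-self-adjoint, $\operatorname{dist}(\lambda,\sigma)\lesssim\alpha/\sqrt N$.

By (a) and the classical condition number bound, $m\lesssim\sqrt\alpha\ln(1/\epsilon)$. For $N\ge N_0$, the distance is therefore at most $\Delta=1/(8\alpha m^2)$. Each interval $I$ in the definition of $E$ has length at least $1/\alpha$, so each of its points is within $2\Delta$ of $\sigma\cap I$. Markov's inequality, $|r'|\le2m^2|I|^{-1}\max_I|r|$ on $I$, now gives $\max_I|r|\le\epsilon+\frac12\max_I|r|$. $\square$

Our first application prescribes the clusters for a given contrast.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $1/\alpha\le a_1\le b_1<a_2\le\dots\le b_s=1$ and $N\ge s(2+\log_4\alpha)$. Then there is a coefficient $\mathcal C\in\{1,\alpha\}$, with $H=1/(LN+5)$, such that for both RGDSW and AMS*
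$$\sigma\subset\bigcup_{i=1}^s[a_i/C_1,\,C_1b_i],$$
*and $\sigma$ meets each of these intervals.*

*Suppose also that all $\kappa_i=b_i/a_i$ and $\rho_i=a_{i+1}/b_i$ are at least $C_1^3$, and that $N\ge N_0$. Then the edge eigenvalues of the $i$-th cluster are within a factor $C_1$ of $a_i$ and $b_i$. With $m_s$ computed from these eigenvalues,*
$$C^{-s}\prod_{i<s}\ln\rho_i\ \le\ \frac{m}{\ln(1/\epsilon)\prod_i\sqrt{\kappa_i}}\ \le\ \frac{m_s}{\ln(1/\epsilon)\prod_i\sqrt{\kappa_i}}\ \le\ C^s\prod_{i<s}\ln(\rho_i\kappa_{i+1}).$$
*In particular, $m_s\le C^sm$, with a larger $C$, if $\rho_i\ge\kappa_{i+1}$ for all $i<s$.*

*Proof.* For the $i$-th cluster, take the layer
$$\xi=2^{-\lfloor\log_4(1/b_i)\rfloor}\,\omega,\qquad\eta\equiv0,\qquad\zeta=2^{-\lfloor\log_4(1/a_i)\rfloor}.$$
It occupies at most $2+\log_4\alpha$ rows, and its layer function is $\asymp a_i+b_i\cos^2\theta$. These expressions increase with $i$, so the sorted functions also satisfy $f_i\asymp a_i+b_i\cos^2\theta$. Lemma 3(a) gives the first assertion.

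For the second, Lemma 3 shows that the endpoints of the intervals of $E$ and the edge eigenvalues are all within a factor $C_1$ of the prescribed edges, if $C_1$ is large enough. Both sets of edges thus have cluster and gap ratios at least $2$, and these ratios and their logarithms are comparable to the prescribed ones. Apply Lemma 1(a) to the edge eigenvalues, and Lemma 1(b) to $E$ and the polynomial in Lemma 3(b). $\square$

Thus the product over the clusters in $m_s$ cannot be removed by using the structure of Eqs. 1 and 2. There is, however, much room in the choice of the clusters.

**Corollary 1.** *There are two-material problems with $\alpha\to\infty$ on which, for RGDSW and AMS, the greedy partitioning of [1] returns the classical bound $m_1\asymp\sqrt\alpha\ln(1/\epsilon)$, while another partition gives $m\le m_s\le\alpha^{o(1)}\ln(1/\epsilon)$.*

*Proof.* Apply Thm. 2 with $s\to\infty$, $\kappa_i=C_1^3$, $\rho_1=s$, $\rho_i=\sqrt s$ for $i\ge2$, $\alpha=1/a_1$ and $N$ large. Then $\ln\alpha\asymp s\ln s$, and $m_s\le(C\ln s)^s\ln(1/\epsilon)=\alpha^{o(1)}\ln(1/\epsilon)$.

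For large $s$, the largest relative gap is the first one. Its ratio is $\rho\asymp s$, and the spectrum above it has condition number $\kappa'\asymp\alpha/s$. The test in [1, Eqs. 9 and 15] accepts this split only if $\rho\gtrsim\ln^2\kappa'\asymp s^2\ln^2s$. The split is rejected, and the recursion stops. $\square$

In Thm. 2, the geometry is chosen for a given contrast. An a priori estimate for a given geometry should hold for all large $\alpha$, and this restricts its form.

**Theorem 3.** *Fix any mesh, overlapping decomposition and inclusion set. Let $\Phi$ have full column rank and depend continuously and rationally on $\alpha$, as it does for AMS, GDSW and RGDSW. Let $0<\mu<\nu<1$. If neither $\alpha^{-\mu}$ nor $\alpha^{-\nu}$ is an eigenvalue of $\tilde A$ for any $\alpha\ge\alpha_0$, then $\sigma\cap[\alpha^{-\nu},\alpha^{-\mu}]=\emptyset$ for all $\alpha\ge\alpha_0$.*

*Proof.* The eigenvalues are positive and continuous in $\alpha$, so their number in the interval is constant for $\alpha\ge\alpha_0$. The product of the $k$ largest eigenvalues is comparable, with constants depending on the dimension, to the $k$-th elementary symmetric function of all eigenvalues. That function is rational in $\alpha$. Taking quotients shows that each eigenvalue has the order of an integer power of $\alpha$ as $\alpha\to\infty$. The constant number is therefore zero. $\square$

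Consider now an enclosure, valid for a family of geometries and all large $\alpha$, whose edges are constant multiples of powers $\alpha^{-t}$ with $t\in[0,1]$ and whose gap ratios grow like powers of $\alpha$. By Thm. 3, every cluster between two gaps is empty for large $\alpha$, throughout the family. The last theorem shows that the position of the single remaining gap is unrestricted.

**Theorem 4.** *Let $0<\mu<\nu<1$, and allow constants to depend on $\mu$ and $\nu$. There is a family of inclusion sets, one for each $H=1/(LN+5)$ and independent of $\alpha$, such that for RGDSW and AMS*
$$\sigma\subset[C^{-1}\alpha^{-1},\,C\alpha^{-\nu}]\cup[C^{-1}\alpha^{-\mu},\,5].$$
*For large $\alpha$ and $N\ge N_0$, the four edge eigenvalues have exactly these orders, and*
$$m\asymp m_2\asymp\alpha^{(1+\mu-\nu)/2}\,\ln\alpha\,\ln(1/\epsilon).$$
*For a second such family, in the same range of $\alpha$ and $N$,*
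$$\kappa(\tilde A)\asymp\alpha^\mu,\qquad m\asymp\alpha^{\mu/2}\ln(1/\epsilon).$$
*If $\mu$ and $\nu$ are rational, each family can be chosen to consist of one doubly periodic pattern, scaled with $H$, outside a boundary layer of width $O(H)$.*

*Proof.* For $t\in[0,1]$, put
$$F_-(t)=\frac1\alpha+\frac{t^\nu}{1+\alpha t},\qquad F_+(t)=\frac1\alpha+\frac1{1+\alpha t^{1-\mu}}+t^\mu.$$
Distinguishing $t\le1/\alpha$ from $t\ge1/\alpha$ gives
$$\alpha^{-1}\le F_-\le2\alpha^{-\nu},\qquad\tfrac12\alpha^{-\mu}\le F_+\le3.\tag{12}$$
Up to constants, the outer bounds are attained at $t=0$ and the inner bounds at $t\asymp1/\alpha$.

If $\mu=p/q$ and $\nu=p'/q$, take a lower and an upper layer with
$$(\xi,\eta,\zeta)=(\omega^{p'},\ \omega^q,\ 0)\qquad\text{and}\qquad(1,\ \omega^{q-p},\ \omega^p).$$
Repeat this pair as often as it fits, which gives a periodic pattern away from the boundary. By Eq. 11, the layer functions are $F_-(t)$ and $F_+(t)$ with $t=\omega^{2q}$, and $t$ ranges over $[0,4^{-q}]$.

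For real exponents, stack the pairs
$$(2^{-\lceil\nu k\rceil}\omega,\ 2^{-k},\ 0)\qquad\text{and}\qquad(1,\ 2^{-\lceil(1-\mu)k\rceil}\omega,\ 2^{-\lceil\mu k\rceil}),\qquad k=1,2,\dots,$$
as long as they fit. Their layer functions are monotone on $[\pi/2,\pi]$. They are comparable to $F_\mp(0)$ at $\pi/2$ and to $F_\mp(4^{-k})$ at $\pi$. A pair with $4^k\asymp\alpha$ is present once $N\ge C\ln^2\alpha$.

In both cases, Eq. 12 and Lemma 3(a) give the enclosure. For large $\alpha$, all lower layer functions lie below all upper ones. The pointwise maximum of the former and the pointwise minimum of the latter are therefore among the sorted functions $f_i$. For $N\ge N_0$, their ranges have endpoints of orders $\alpha^{-1},\alpha^{-\nu}$ and $\alpha^{-\mu},1$, respectively.

Lemma 3(b) now gives the orders of the edge eigenvalues. Lemma 1, with $\kappa_1\asymp\alpha^{1-\nu}$, $\kappa_2\asymp\alpha^\mu$ and $\rho_1\asymp\alpha^{\nu-\mu}$, gives the iteration counts. For the second family, omit the lower layers and use $s=1$. $\square$

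## 5 Conclusion

We showed that planar two-material problems with the RGDSW or AMS coarse space realize arbitrary cluster structures, up to an absolute factor. For a fixed number of wide, well-separated clusters, the multi-cluster bound can therefore be improved on this class by at most a constant factor, whereas the greedy partitioning can lose almost the whole factor $\sqrt\alpha$. A priori power-law enclosures need at most two clusters, but their exponents must depend on the geometry. Every rational iteration exponent in $(0,1/2)$ occurs for a periodic pattern on which GDSW has a bounded condition number.

These are worst-case results. The constants are large, the threshold $N_0$ has not been optimized, and we make no claim about the particular pattern tested in [1]. The construction relies on coarse functions that average two vertex values at edge midpoints. Which spectra can occur for GDSW remains open.
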